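# The smallest scale in multiscale likelihood ratio scanning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adjusted multiscale scanning (AMS) tests many regions of a random field on $\{1,\dots,n\}^d$ with critical values simulated from Gaussian noise. The existing justification needs regions with many more than $\log^{13}n$ points, and the optimal high-dimensional central limit theorem stops at $\log^3 n$. We show that for boxes the boundary is $\log n$. We work under the global null, in natural exponential families with a monotonicity property shared by the Poisson, binomial and gamma models. If the smallest scale $r_n$ satisfies $r_n/\log n\to\infty$, the level is asymptotically exact, uniformly over all calibrations. Parameters may be estimated at the parametric rate if the largest scale is $o(n^d/\log n)$. For $d\ge2$ the approximation breaks down on scales of order $\log n$ in every non-Gaussian family of this class, and on smaller scales the level of a Poisson scan can tend to one. For more general systems of localized regions with local entropy $\ell_n=o(\sqrt{\log n})$, the worst-case boundary is $\ell_n^2\log n$.

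*AMS classification numbers:* 62F03, 60F10, 60G70, 62B15.

## 1 Introduction

Multiscale scans look for anomalies of unknown position and size by testing many regions at once. König, Munk and Werner (2023) showed that Gaussian critical values remain usable when the baseline and nuisance parameters are estimated, provided the scales are suitably restricted. Their lower restriction is severe. On their $128\times128$ grid, $\log^{13}n$ far exceeds the number of pixels, yet their simulations work well with $4\times4$ boxes. We ask how far this restriction can be lowered.

### 1.1 Setup

Under the global null, the observations $Y_i$, $i\in I_n^d=\{1,\dots,n\}^d$, are i.i.d. with law $F_{\theta_0,\xi}$ and density $f_{\theta_0,\xi}$. Here $\theta_0$ is the baseline and $\xi$ is a nuisance parameter. For a region $R$ with local mean $\bar Y_R$, the signed likelihood ratio statistic is
$$T_R(\theta,\xi)=\operatorname{sgn}\big(\bar Y_R-\mathbb E_{\theta,\xi}Y\big)\Big(2\sup_{\theta'\in\Theta}\sum_{i\in R}\log\frac{f_{\theta',\xi}(Y_i)}{f_{\theta,\xi}(Y_i)}\Big)^{1/2}.$$
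We write $T_R$ for its value at the true parameters and $\hat T_R$ for its value at estimators $(\hat\theta_n,\hat\xi_n)$. The regions form a system $\mathcal R_n$ with scales $r_n\le|R|\le m_n$.

### 1.2 Multiscale scanning with Gaussian critical values

Let $X_i$ be i.i.d. standard normal and put $Z_R=|R|^{-1/2}\sum_{i\in R}X_i$. Given a scale calibration $\tilde\omega_n,\omega_n$, AMS compares the first of the following statistics with a quantile of the second:
$$\hat T_n=\max_{R\in\mathcal R_n}\tilde\omega_n(|R|)\big[|\hat T_R|-\omega_n(|R|)\big],\qquad M_n=\max_{R\in\mathcal R_n}\tilde\omega_n(|R|)\big[|Z_R|-\omega_n(|R|)\big].$$

For known parameters, approximations of this kind were proved for intervals with $r_n\gg\log^3n$ by Frick et al. (2014), and in any dimension with $r_n\gg\log^{12}n$ by König et al. (2020). The exponent in König et al. (2023) depends on the calibration and is at least $13$. For bounded observations, the central limit theorems of Chernozhukov et al. (2026) and He and Cheng (2026) reduce it to $3$. All these routes first replace $T_R$ by a standardized sum. For skewed data, Cramér's correction to the tail of such a sum at height $\sqrt{\log n}$ vanishes only when $|R|\gg\log^3n$, so none of them can go further.

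Smaller scales have been treated by other means.

- Rivera and Walther (2013) and Walther and Perry (2022) use sub-Gaussian tail bounds for $T_R$, which give conservative Bonferroni thresholds.
- Köhne and Mies (2025) use a multiplicative calibration under sub-Gaussian noise.
- Siegmund and Yakir (2000), Chan (2009), Kabluchko and Wang (2014) and Fang and Siegmund (2016) derive tail approximations or limit laws for particular families of windows. Their constants depend on the distribution.

### 1.3 Our contribution and outline of the paper

**Failure on logarithmic scales in the Poisson model.** Scan a planar Poisson field for elevated counts, using squares whose expected count is about $2\log n$. For suitable baseline intensities, the nominal level $10\%$ becomes about $13.3\%$ in the limit. With squares of size $o(\log n)$, in particular of any fixed size, the level can tend to one (Theorem 2.2).

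**Our contribution.** For boxes, in the exponential families of Assumption 1, this is the only obstruction on small scales. Gaussian critical values are asymptotically exact once $r_n\gg\log n$, whatever the calibration. For richer systems the boundary depends on a local entropy $\ell_n$, which counts the near copies of a region. When $\ell_n=o(\sqrt{\log n})$, we prove that $r_n\gg\ell_n^2\log n$ suffices, and we construct systems for which it is needed.

The proof expresses the clustering of rejections through the probability of identifying a planted region. A dimension-free inequality then compares this probability with its Gaussian counterpart. The first step is in the spirit of the change of measure of Siegmund and Yakir (2000). The second is a multiplicative version of the implicit entropy correction of He and Cheng (2026), who also use log-concavity to bound third derivatives.

**Outline of the paper.** Section 2 states the assumptions and results, and Section 3 discusses their limits. All proofs are in the appendix.

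## 2 Assumptions and detailed theory

### 2.1 Notation

Critical values are a pair $c=(c_+,c_-)$ of functions $\mathcal R_n\to(-\infty,\infty]$ that take the same value on translates of a region. Put
$$\alpha_n(c)=\mathbb P\big[\exists R\in\mathcal R_n:\ \hat T_R>c_+(R)\text{ or }-\hat T_R>c_-(R)\big],$$
and define $\alpha_n^G(c)$ in the same way with $Z_R$ in place of $\hat T_R$. The approximation error is
$$D_n=\sup_c|\alpha_n(c)-\alpha_n^G(c)|.$$
It bounds $\sup_q|\mathbb P[\hat T_n>q]-\mathbb P[M_n>q]|$ for every calibration. One-sided scans correspond to $c_-=\infty$. We write $\bar\Phi$ for the standard normal tail.

### 2.2 Assumptions and examples

**Assumption 1 (Model).**

(a) $\Theta$ is an open interval and $\Xi$ is open. The law $F_{\theta,\xi}$ has density $\exp(\theta y-A_\xi(\theta))$ with respect to a measure depending only on $\xi$. The functions $A_\xi'(\theta)$ and $A_\xi''(\theta)>0$ are $C^1$ in $(\theta,\xi)$.

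(b) For every $k$ and every bounded, coordinatewise nondecreasing $f$, the function $s\mapsto\mathbb E[f(Y_1,\dots,Y_k)\mid\sum_iY_i=s]$ is nondecreasing.

Part (b) holds for all log-concave densities (Efron, 1965). It also holds for Poisson, binomial and gamma variables, whose conditional laws are multinomial, hypergeometric and scaled Dirichlet. Thus Assumption 1 covers the Poisson model, the Gaussian model with unknown variance, and the gamma model with unknown shape.

**Assumption 2 (Regions).** There are $\nu\ge1$, $\kappa\in(0,1)$ and a sequence $\ell_n\ge1$, called the local entropy, with the following properties.

(a) $\#\mathcal R_n\le n^\nu$.

(b) Every $R\in\mathcal R_n$ has sup-norm diameter at most $\nu|R|$. If $|R|\le n^\kappa$, then $\mathcal R_n$ contains at least $n^\kappa$ disjoint translates of $R$.

(c) For all $R\in\mathcal R_n$ and $x\ge1$,
$$\#\{R'\in\mathcal R_n:\ R'\cap R\ne\emptyset,\ |R\triangle R'|\le x\}\le e^{\ell_n}x^\nu .$$

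*Example (boxes).* Take all axis-parallel boxes, or all cubes, with scales in $[r_n,m_n]$. If two boxes intersect and differ in at most $x$ points, their corresponding faces are at most $x$ apart. Hence Assumption 2 holds for large $n$ with $\nu=2d$, $\kappa=1/3$ and the constant $\ell_n=2d\log3$.

**Assumption 3 (Estimators).** Under the global null, $|\hat\theta_n-\theta_0|+\|\hat\xi_n-\xi\|=O_{\mathbb P}(s_n^{-1})$ and $m_n\log n=o(s_n^2)$.

Known parameters satisfy this trivially. At the parametric rate $s_n=n^{d/2}$ it allows $m_n=o(n^d/\log n)$.

### 2.3 Main results and implications

**Theorem 2.1 (Gaussian approximation).** Let Assumptions 1–3 hold with $\ell_n=o(\sqrt{\log n})$ and $r_n\ge\log n$. Put $\varepsilon_n=\sqrt{\log n/r_n}$. Then
$$D_n\le C\,\varepsilon_n\big(\ell_n+\log(1/\varepsilon_n)\big)+o(1),$$
where $C$ depends only on the model, the true parameters, $d$, $\nu$ and $\kappa$. In particular, $D_n\to0$ if $r_n/(\ell_n^2\log n)\to\infty$.

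The factor $\log n$ cannot be reduced.

**Theorem 2.2 (Failure on logarithmic scales).** Let $d\ge2$ and let $\mathcal R_n$ consist of all cubes of side $h_n$, where $r_n=h_n^d$ satisfies $r_n/\log n\to a\in[0,\infty)$.

(a) Fix $\alpha\in(0,1)$ and $\mu>0$. Consider the one-sided Poisson scan with Gaussian level $\alpha$, where the baseline is known or estimated by the global mean. There are baseline intensities $\mu_n\to\mu$ under which its level tends to $1$ if $a=0$. If $a>0$, the level tends to $1-(1-\alpha)^\varrho$, where
$$\varrho=\frac{\sqrt{2(u-1+e^{-u})}}{1-e^{-u}}>1$$
and $u>0$ solves $a\mu(ue^u-e^u+1)=d$.

(b) Under Assumptions 1 and 3, if $F_{\theta_0,\xi}$ is not Gaussian, then $\liminf D_n>0$ for every sufficiently large $a$.

These systems have a single scale, so all calibrations give the same test.

**Corollary 2.3 (Boxes).** Let Assumptions 1 and 3 hold, and let $\mathcal R_n$ consist of all boxes, or all cubes, with scales in $[r_n,m_n]$. Then $r_n/\log n\to\infty$ implies $D_n\to0$. The converse holds if $d\ge2$, $F_{\theta_0,\xi}$ is not Gaussian and $m_n/\log n\to\infty$.

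The factor $\ell_n^2$ cannot be reduced either.

**Theorem 2.4 (Failure through local entropy).** Let Assumption 1 hold with $F_{\theta_0,\xi}$ not Gaussian, and let $1\le\ell_n\le\log n$. Let $r_n$ be integers with $r_n/\log n\to\infty$ and $r_n=O(\ell_n^2\log n)$, and let Assumption 3 hold with $m_n=r_n$.

Then there are systems of regions of size $r_n$, satisfying Assumption 2 with this $\ell_n$, for which the two-sided scan with Gaussian level $\alpha\in(0,1)$ has a limiting level different from $\alpha$. In the Poisson model with $r_n=o(\ell_n^2\log n)$, the systems can be chosen so that the level tends to $1$.

Taking $\ell_n=\log^bn$ with $0<b<1/2$ gives the boundary $\log^{1+2b}n$. Every exponent between $1$ and $2$ therefore occurs.

The main tool is the following inequality. Let $Y_1,\dots,Y_N$ be i.i.d. with mean $0$ and variance $1$, and let $\psi(t)=\log\mathbb Ee^{tY_1}$ be finite near $0$. Put $S_R=\sum_{i\in R}Y_i$ and $\mathcal E_{R,t}=\exp(tS_R-|R|\psi(t))$. For distinct sets $R_j\subset\{1,\dots,N\}$ and positive weights $w_j$ summing to one, define
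$$\Psi^Y_t=\mathbb E\max_jw_j\mathcal E_{R_j,t}.$$
Suppose that $R_j$ is drawn with probability $w_j$ and its observations are exponentially tilted by $t$. Then $\Psi^Y_t$ is the best possible probability of identifying $j$. We write $\Psi^X_t$ for the Gaussian case.

**Proposition 2.5.** There are $K,t_0>0$, depending only on the law of $Y_1$, such that for $0<t\le t_0$ and all $N$, sets and weights,
$$\big(\Psi^X_{t(1-Kt)}\big)^{1+Kt}\le\Psi^Y_t\le\big(\Psi^X_{t(1+Kt)}\big)^{1-Kt}.$$

## 3 Discussion

The likelihood ratio removes the Cramér correction from each single test. The remaining error comes from choosing among near copies of a rejected region. It is therefore governed by $\ell_n$ rather than by $\log\#\mathcal R_n$, which is why boxes can be so much smaller than the central limit theorem suggests.

Theorem 2.4 holds for all $\ell_n\le\log n$, but we prove the matching upper bound only for $\ell_n=o(\sqrt{\log n})$. We have not proved the converse in Corollary 2.3 for $d=1$. Our models and systems of regions are narrower than those of König et al. (2023), although Theorem 2.4 shows that some restriction on the regions is unavoidable.

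All statements concern the global null. With known parameters they give family-wise error control in every configuration. We do not study estimators that are contaminated by anomalies.

## Appendix A: Proofs

Write $L=\log n$. The constant $C$ may change from line to line. Likelihood ratios are invariant under affine maps of the data, so we take the $Y_i$ to be standardized unless stated otherwise. Then $\psi(t)=t^2/2+O(t^3)$.

### A.1 Preparations

A *test* $j$ consists of a region $R_j$, a sign and a critical value $c_j$. It rejects on the event $A_j=\{\pm T_{R_j}>c_j\}$. Chernoff's bound gives
$$\mathbb P[A_j]\le e^{-c_j^2/2}\qquad(c_j\ge0).\tag{1}$$
If $c_j/\sqrt{|R_j|}$ is small and positive, the *tilt* $\lambda_j$ is the solution, with the sign of the test, of
$$|R_j|\big(\lambda\psi'(\lambda)-\psi(\lambda)\big)=c_j^2/2 .$$
It is a smooth function of $x=\pm c_j/\sqrt{|R_j|}$, with $\lambda_j=x+O(x^2)$. Moreover,
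$$A_j=\big\{\pm(S_{R_j}-|R_j|\psi'(\lambda_j))>0\big\}=\big\{\mathcal E_{R_j,\lambda_j}>e^{c_j^2/2}\big\}.$$

**Lemma A.1.** For tests with $1\le c_j\le\sqrt{|R_j|}/C$,
$$\mathbb P[A_j]=\bar\Phi(c_j)\big(1+O(|\lambda_j|)\big),\tag{2}$$
$$e^{(c_j^2+c_k^2)/4}\,\mathbb P[A_j\cap A_k]\le\mathbb E\sqrt{\mathcal E_{R_j,\lambda_j}\mathcal E_{R_k,\lambda_k}}\le e^{-\|\lambda_j\mathbf 1_{R_j}-\lambda_k\mathbf 1_{R_k}\|_2^2/16}.\tag{3}$$
For the field $X$, no upper bound on $c_j$ is needed.

*Proof.* Take the positive sign and put $b=|R_j|\psi'(\lambda_j)$. Then $e^{c_j^2/2}\mathbb P[A_j]$ is the tilted expectation of $e^{-\lambda_j(S_{R_j}-b)}\mathbf 1\{S_{R_j}>b\}$. By the Berry–Esseen theorem this equals $e^{u^2/2}\bar\Phi(u)+O(|R_j|^{-1/2})$, where
$$u=\lambda_j\sqrt{|R_j|\psi''(\lambda_j)}=c_j(1+O(\lambda_j)).$$
The function $e^{u^2/2}\bar\Phi(u)$ is of order $1/u$ and has derivative $O(u^{-2})$. This gives (2). In (3), the first bound is Markov's inequality, and the second follows from $\psi''\ge1/2$ near $0$. ∎

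**Lemma A.2.** Under Assumptions 1(a), 2(a) and 3, if $r_n\ge CL$, then $\max_R|\hat T_R-T_R|=o_{\mathbb P}(L^{-1/2})$.

*Proof.* By (1), $\max_R|T_R|^2\le2(\nu+1)L$ with probability tending to one. On that event all local means lie in a small neighbourhood of the true mean. In the original units, with $\vartheta=(A_\xi')^{-1}(\bar Y_R)$,
$$\frac{T_R(\theta,\xi)}{\sqrt{|R|}}=(\vartheta-\theta)\Big(2\int_0^1xA_\xi''(\theta+x(\vartheta-\theta))\,dx\Big)^{1/2}.$$
The right side is $C^1$ in $(\bar Y_R,\theta,\xi)$. Hence the maximum is $O_{\mathbb P}(\sqrt{m_n}/s_n)$. ∎

We use two results of Chernozhukov et al. (2017), valid for any system of at most $n^\nu$ regions.

- **(N)** Changing every critical value by at most $x$ changes $\alpha_n^G$ by at most $Cx\sqrt L$. This is Nazarov's inequality, their Lemma A.1.
- **(CLT)** If all regions have size at least $k$, then $(S_R/\sqrt{|R|})_R$ and $(Z_R)_R$ give every rectangle the same probability up to $C(L^7/k)^{1/6}$. This is their Proposition 2.1, with $n^d$ summands and $B_n=C\sqrt{n^d/k}$.

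**Lemma A.3.** Put $\Delta_\tau=\max_j\sum_k\exp(-\tau^2|R_j\triangle R_k|/16)$. For $\tau>0$,
$$\Psi_\tau^X\ge1/\Delta_\tau,\qquad 0\le\tau\,\partial_\tau\log\Psi_\tau^X\le19\log\Delta_\tau .$$

*Proof.* Put $t_j=\tau\mathbf 1_{R_j}$ and $d_{jk}=\|t_j-t_k\|_2$. Let $\phi_j$ be the density of $\mathcal N(t_j,\mathrm{Id})$ and let $f=\max_jw_j\phi_j$. Then $\Psi_\tau^X=\int f$ and $\int\sqrt{\phi_j\phi_k}=e^{-d_{jk}^2/8}$. By Cauchy–Schwarz,
$$1\le\Big(\int\sqrt f\sum_j\sqrt{w_j\phi_j}\Big)^2\le\Psi_\tau^X\sum_{j,k}\sqrt{w_jw_k}\,e^{-d_{jk}^2/8}\le\Psi_\tau^X\Delta_\tau .$$
Monotonicity in $\tau$ holds because a weaker signal can be simulated by adding noise and rescaling.

Let $\mathbb Q$ have density $f/\Psi_\tau^X$, and let $j=j(y)$ be the almost everywhere unique maximizer. Then $\tau\partial_\tau\log\Psi^X_\tau=\mathbb E_{\mathbb Q}\langle y-t_j,t_j\rangle$. Put $\pi_k=\phi_k/\sum_l\phi_l$ and $\bar t=\sum_k\pi_kt_k$. Integration by parts gives
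$$\mathbb E_{\mathbb Q}\langle y-t_j,\bar t\rangle=\mathbb E_{\mathbb Q}\operatorname{div}\bar t=\mathbb E_{\mathbb Q}\sum_k\pi_k\|t_k-\bar t\|_2^2\le\mathbb E_{\mathbb Q}\sum_k\pi_kd_{jk}^2 .$$
Since $\langle y-t_j,t_j-t_k\rangle=\log(\pi_j/\pi_k)-d_{jk}^2/2$, we obtain
$$\tau\partial_\tau\log\Psi^X_\tau\le\mathbb E_{\mathbb Q}\sum_k\pi_k\Big(\log\frac1{\pi_k}+\frac{d_{jk}^2}2\Big)\le\log\Delta_\tau+9\,\mathbb E_{\mathbb Q}\sum_k\pi_k\frac{d_{jk}^2}{16}.$$
The last step is Jensen's inequality for $\sum_k\pi_k\log(e^{-d_{jk}^2/16}/\pi_k)$. By Jensen's inequality again and $\pi_k\phi_j\le\sqrt{\phi_j\phi_k}$, the final expectation is at most
$$\log\mathbb E_{\mathbb Q}\sum_k\pi_ke^{d_{jk}^2/16}\le\log(\Delta_\tau/\Psi_\tau^X)\le2\log\Delta_\tau .\qquad∎$$

### A.2 Proof of Proposition 2.5

Fix $\sigma\in\{1,-1\}$ and put $\tau=t(1+\sigma Kt)$, where $Kt\le1/2$. Let $\gamma\ge2$ and $\beta=1-1/\gamma$. For $0\le i\le N$ and a real vector $a=(a_j)$, define
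$$G_{ij}=\prod_{l\in R_j,\ l>i}e^{\tau X_l-\tau^2/2},\qquad\Lambda_i(a)=\big\|(e^{a_j}G_{ij})_j\big\|_\gamma,\qquad\pi_{ij}(a)=\Big(\frac{e^{a_j}G_{ij}}{\Lambda_i(a)}\Big)^\gamma,$$
$$U_i(a)=\mathbb E\Lambda_i(a),\qquad q_{ij}(a)=\mathbb E\big[G_{ij}\pi_{ij}(a)^\beta\big].$$
Then $\partial_jU_i=e^{a_j}q_{ij}$ and $U_i=\sum_je^{a_j}q_{ij}$. The function $\log q_{ij}$ is $2\gamma$-Lipschitz in the sup norm. It is also concave, because marginals of log-concave functions are log-concave (Prékopa, 1973).

We replace one observation at a time. At step $i$ put $v_j=\mathbf 1\{i\in R_j\}$ and $\zeta=tY_i-\psi(t)$.

**Lemma A.4.** There are $c_0,C_1,K>0$, depending only on the law of $Y_1$, with the following property. If $\gamma t\le c_0$ and $Kt\le1/2$, then for all $a$ and all positive numbers $\bar q_j$,
$$\sigma\big(\mathbb EU_i(a+\zeta v)-U_{i-1}(a)\big)\le C_1tH,\qquad H:=\mathbb E\sum_je^{a_j+v_j\zeta}\Big(\sqrt{q_{ij}(a+\zeta v)}-\sqrt{\bar q_j}\Big)^2 .$$

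*Proof.* For real $y$ put
$$u(y)=U_i(a+yv),\quad q_j(y)=q_{ij}(a+yv),\quad z_j(y)=e^{a_j+yv_j}q_j(y),\quad g_j=(\log q_j)'.$$
Then $|g_j|\le\gamma$, $v_jg_j\ge0$, $g_j'\le0$ and $z_j'=(v_j+g_j)z_j$. From $u=\sum z_j$ and $u'=\sum v_jz_j$ we get $\sum z_jg_j=0$. Set
$$h=\sum_jv_jz_jg_j=u''-u'\ge0,\qquad I=\sum_jz_jg_j^2,\qquad W=h+I .$$
Differentiating $\sum z_jg_j=0$ gives
$$\sum_jz_j|g_j'|=W.\tag{4}$$
Consequently $|h'|\le W$ and $|I'|\le(1+\gamma)I+2\gamma W$. Hence $W(y)\le W(0)e^{4\gamma|y|}$.

Solving $u''-u'=h$ yields
$$\begin{aligned}u(y)&=u(0)+u'(0)(e^y-1)+\int_0^y(e^{y-x}-1)h(x)\,dx\\&=u(0)+u'(0)(e^y-1)+h(0)(e^y-1-y)+O\big(W(0)|y|^3e^{5\gamma|y|}\big).\end{aligned}$$
We have $U_{i-1}(a)=\mathbb Eu(\tau X_i-\tau^2/2)$. Take expectations at $y=\zeta$ and at $y=\tau X_i-\tau^2/2$. For small $c_0$, the left side of the claim is then at most
$$\sigma h(0)\big(\psi(t)-\tau^2/2\big)+Ct^3W(0)\le-\tfrac K2t^3h(0)+Ct^3W(0),\tag{5}$$
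where $C$ does not depend on $K$ or $\gamma$.

It remains to bound $W(0)$. Let $Y'$ be an independent copy of $Y_i$, with corresponding $\zeta'$. Choose $B\ge1$ such that the event $\Omega=\{|Y_i|,|Y'|\le B,\ |Y_i-Y'|\ge1/B\}$ has positive probability. For small $c_0$, we have $|\zeta|,|\zeta'|\le2Bt$ on $\Omega$. On this range $q_j$, $z_j$ and $W$ vary by bounded factors. The triangle inequality and the mean value theorem give
$$CH\ge\mathbb E\Big[\mathbf 1_\Omega\sum_je^{a_j}\big(\sqrt{q_j(\zeta)}-\sqrt{q_j(\zeta')}\big)^2\Big]\ge\frac{t^2}C\sum_jz_j(0)\min_{|y|\le2Bt}g_j(y)^2 .$$
The minimum is at least $g_j(0)^2-2\gamma\int_{-2Bt}^{2Bt}|g_j'|$. By (4), the last sum is therefore at least $I(0)-C\gamma tW(0)$. For small $c_0$ this is at least $W(0)/2-h(0)$. Thus
$$t^2W(0)\le CH+2t^2h(0).$$
Insert this into (5) and take $K$ large. ∎

Now put $\delta=t\max\{2C_1,1/(4c_0)\}$, $\gamma=1/(4\delta)$ and $p=1-\sigma\delta$. Take $t_0$ so small that $\delta\le1/20$ and $Kt\le1/2$. Define
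$$V_i(b)=\sup_{a'}\sum_je^{b_j}q_{ij}(a')^p .$$

*The maximizer.* For any $a,a'$, apply Jensen's inequality under the density $G_{ij}\pi_{ij}(a)^\beta/q_{ij}(a)$. This gives
$$\sum_je^{a_j}q_{ij}(a)\Big(\frac{q_{ij}(a')}{q_{ij}(a)}\Big)^{1/\beta}\le\mathbb E\sum_je^{a_j}G_{ij}\pi_{ij}(a)^{\beta-1}\pi_{ij}(a')=U_i(a).\tag{6}$$
By Jensen's inequality once more, the left side stays below $U_i(a)$ when $1/\beta$ is replaced by a smaller positive exponent, such as $p$ or $1$.

The map $a\mapsto(b_j-\sigma\delta\log q_{ij}(a))_j$ is a contraction. Its fixed point satisfies $e^{b_j}q_{ij}(a)^p=e^{a_j}q_{ij}(a)$. By (6) with exponent $p$, the fixed point attains the supremum, and $V_i(b)=U_i(a)$.

*One step.* We claim that
$$\sigma\big(\mathbb EV_i(b+\zeta v)-V_{i-1}(b)\big)\le0.\tag{7}$$
Let $a$ be the fixed point belonging to $V_{i-1}(b)$. Put
$$\bar q_j=q_{i-1,j}(a),\qquad z_j=e^{a_j+v_j\zeta}\bar q_j,\qquad x_j=q_{ij}(a+\zeta v)/\bar q_j .$$
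Then $\mathbb E\sum z_j=V_{i-1}(b)$, and Lemma A.4 reads
$$\sigma\,\mathbb E\sum_jz_j(x_j-1)\le\frac\delta2H,\qquad H=\mathbb E\sum_jz_j(\sqrt{x_j}-1)^2.\tag{8}$$
For $x>0$ and $0<\epsilon\le1/2$ we have
$$x^{1+\epsilon}\ge1+(1+\epsilon)(x-1)+\epsilon(\sqrt x-1)^2,\qquad x^{1-\epsilon}\le1+(1-\epsilon)(x-1)-\epsilon(\sqrt x-1)^2.\tag{9}$$
The first follows from $x^\epsilon\ge1+2\epsilon(1-x^{-1/2})$. The second is the weighted AM–GM inequality for $x$ and $\sqrt x$.

If $\sigma=-1$, choosing $a'=a+\zeta v$ gives $V_i(b+\zeta v)\ge\sum z_jx_j^p$. Then (8) and the first part of (9) imply (7).

If $\sigma=1$, take any $a'$ and put $y_j=q_{ij}(a')/\bar q_j$. Apply (6) at the point $a+\zeta v$, and use the first part of (9) with $1+\epsilon=1/\beta$. This gives
$$\sum_jz_j\big[y_j-x_j+\gamma^{-1}(\sqrt{y_j}-\sqrt{x_j})^2\big]\le0 .$$
Since $p/\gamma\ge\delta$, the second part of (9) now yields
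$$\begin{aligned}\sum_jz_jy_j^p&\le\sum_jz_j\big[1+p(x_j-1)-\delta(\sqrt{y_j}-\sqrt{x_j})^2-\delta(\sqrt{y_j}-1)^2\big]\\&\le\sum_jz_j\big[1+p(x_j-1)-\tfrac\delta2(\sqrt{x_j}-1)^2\big].\end{aligned}$$
Take the supremum over $a'$, then the expectation, and use (8). This proves (7).

*Conclusion.* Hölder duality gives $V_N(b)=\|(e^{b_j})_j\|_{1/(1-p\beta)}$. For $0<x<1$ and either field, Hölder's inequality also gives
$$\Psi_t\le\mathbb E\big\|(w_j\mathcal E_{R_j,t})_j\big\|_{1/(1-x)}\le\Psi_t^{\,x}.$$
Iterate (7), starting from $b=\log w$. For $\sigma=1$, Jensen's inequality and (6) with exponent $1$ give
$$\Psi_t^Y\le V_0(\log w)\le U_0(\log w)^p\le(\Psi_\tau^X)^{p\beta}.$$
For $\sigma=-1$, the choice $a'=\log w$ and Jensen's inequality give
$$(\Psi_t^Y)^{p\beta}\ge V_0(\log w)\ge U_0(\log w)^p\ge(\Psi_\tau^X)^p.$$
Both $p$ and $\beta$ are $1+O(t)$, and $\Psi^X_\tau\le1$ is nondecreasing in $\tau$. Enlarging $K$ and decreasing $t_0$ completes the proof. ∎

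### A.3 Proof of Theorem 2.1

Put $\rho_n=\varepsilon_n(\ell_n+\log(1/\varepsilon_n))$. We may assume that $\rho_n$ is below a small constant. All estimates below are uniform in the critical values, and each reduction is applied to both $Y$ and $X$.

*Step 1: known parameters and moderate critical values.* By Lemma A.2 and (N), it suffices to treat $T_R$ instead of $\hat T_R$. Put $\bar c=\sqrt{2(\nu+1)L}$. By (1), tests with $c_j>\bar c$ can be deleted at cost $O(1/n)$. If some $c_j<-\bar c$, both levels are $1-o(1)$.

Both levels are also $1-o(1)$ if $c_j<\sqrt{\kappa L}$ for some test with $|R_j|\le n^\kappa$. Indeed, its $n^\kappa$ disjoint translates reject independently, each with probability at least $n^{-\kappa/2-o(1)}$ by (2). We exclude these cases.

*Step 2: separating small and large scales.* Fix an order on the tests. Deleting a set of tests lowers the level by at most the probability that the first rejected test lies in that set.

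Fix an integer $G$ and consider the disjoint bands of scales $(k,k^3]$ with $k=L^{5\cdot3^g}$, $0\le g<G$. One band can be deleted at total cost at most $2/G$ for the two fields. Call the remaining tests *small* if $|R_j|\le k$ and *large* if $|R_j|>k^3$. Below, the $o(1)$ terms may depend on $G$, but $C$ does not.

A large test has $A_j=\{\pm S_{R_j}/\sqrt{|R_j|}>c_j'\}$ with $|c_j'-c_j|\le CLk^{-3/2}$. By (CLT) and (N), the probability of no large rejection is the same for both fields up to $o(1)$.

Let $f$ be the indicator of no small rejection. Put $\chi(x)=\min\{1,(1-Lx)_+\}$ and
$$g=\chi\Big(\max_{j\text{ large}}\big(\pm S_{R_j}/\sqrt{|R_j|}-c_j'\big)\Big).$$
By (CLT) and (N), $g$ equals the indicator of no large rejection with probability $1-o(1)$.

Enumerate the pixels and let $Y'$ be an independent copy of $Y$. Let $Y^{(i)}$ take coordinate $i$ from $Y'$, and let $Y^{[i]}$ take the first $i$ coordinates from $Y'$. Telescoping and exchanging $Y_i$ with $Y_i'$ gives (cf. Chatterjee, 2008)
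$$\operatorname{Cov}(f,g)=\tfrac12\sum_i\mathbb E\big[(f(Y)-f(Y^{(i)}))(g(Y^{[i-1]})-g(Y^{[i]}))\big].$$
The second factor is at most $Lk^{-3/2}|Y_i-Y_i'|$ in absolute value. By symmetry it suffices to count the terms with $f(Y)=0$ and $f(Y^{(i)})=1$. These force $i$ into the first rejected small region, which has at most $k$ points. Hence
$$|\operatorname{Cov}(f,g)|\le Lk^{-1/2}\,\mathbb E\max_i|Y_i-Y_i'|\le CL^2k^{-1/2}\to0 .$$
Small and large tests are thus asymptotically independent, and it remains to compare the small ones. They satisfy $c_j^2\asymp\lambda_j^2|R_j|\asymp L$ and $|\lambda_j|\le C\varepsilon_n$.

*Step 3: independent blocks.* Partition the grid into cubes of side $\lceil kL\rceil$, with a uniform random shift. A given small region is cut with probability at most $d\nu/L$. By the argument at the start of Step 2, there is a shift for which deleting all cut regions costs $o(1)$. The blocks are then independent.

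Let $P_B^Y$ and $P_B^X$ be the probabilities of a rejection in block $B$. It suffices to prove
$$|\log(P_B^Y/P_B^X)|\le C\rho_n+o(1)\tag{10}$$
uniformly in $B$. To see this, interpolate linearly between the two families of probabilities. The derivative of $\prod_B(1-P_B)$ is then bounded by $C\rho_n+o(1)$ times $\sum_BP_B\prod_{B'\ne B}(1-P_{B'})$, and this sum is at most $1$.

By Assumption 2(c), a block contains $J\le2\lceil kL\rceil^de^{\ell_n}(2k)^\nu$ tests. Thus $\log J=o(\sqrt L)$.

*Step 4: cells of nearly constant tilt.* Let $c_*$ be the smallest critical value in the block. By (2), $P_B\ge e^{-c_*^2/2}/(C\sqrt L)$. By (1), the tests with $c_j^2>c_*^2+\sqrt L$ have total probability $o(P_B)$, and we delete them.

Suppose two tests have opposite signs, or their values of $\log|R_j|$ differ by more than $L^{-1/2}$. Then the squared norm in (3) is at least $\sqrt L/C$. The probability that some such pair rejects is therefore at most $J^2e^{-c_*^2/2-\sqrt L/C}=o(P_B)$.

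Since $\ell_n=o(\sqrt L)$, we can choose $\eta=\eta_n$ with
$$\eta\sqrt L\to\infty,\qquad\eta(\ell_n+\log L)\to0 .$$
Group the tests into *cells* by their sign and by the position of $\log|R_j|$ in a uniformly shifted grid of mesh $\eta$. If no pair of the above kind rejects, the rejected tests meet at most two cells. They meet two with probability at most $L^{-1/2}/\eta=o(1)$ over the shift. Therefore
$$\mathbb E_{\rm shift}\sum_{\text{cells}}\mathbb P\Big[\bigcup_{j\in\text{cell}}A_j\Big]=(1+o(1))P_B .$$
It suffices to prove (10) for a single cell. Replacing $Y$ by $-Y$ preserves Assumption 1(b), so we take the positive sign. With $\lambda=\min_j\lambda_j$, all tilts in the cell lie in $[\lambda,\lambda(1+C_2\eta)]$ for a constant $C_2$.

*Step 5: from rejection to identification.* Put
$$w_j=\frac{\mathbb P[A_j]}{\sum_l\mathbb P[A_l]},\qquad Q^Y=\frac{\mathbb P[\bigcup_jA_j]}{\sum_j\mathbb P[A_j]},\qquad t_-=\lambda(1-\eta),\qquad t_+=\lambda(1+(C_2+1)\eta).$$
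We claim that
$$\Psi_{t_-}^Y-o(1)\Psi_\lambda^Y\le Q^Y\le(1+o(1))\Psi_{t_+}^Y.\tag{11}$$

Let $\mathbb P_{j,t}$ have density $\mathcal E_{R_j,t}$. Every partition $(\Omega_j)$ satisfies $\sum_jw_j\mathbb P_{j,t}[\Omega_j]\le\Psi_t^Y$.

Given numbers $b_l$, let $\Omega_j$ be the event that $j$ is the first maximizer of $S_{R_l}-b_l$. This event is increasing in the observations in $R_j$. By Assumption 1(b), $f_j(s)=\mathbb P[\Omega_j\mid S_{R_j}=s]$ is nondecreasing. The function $f_j$ is the same under every $\mathbb P_{j,t}$.

For the upper bound take $b_l=|R_l|\psi'(\lambda_l)$, so that $Q^Y=\sum_jw_j\mathbb P[\Omega_j\mid A_j]$. Since $f_j(s)$ and $e^{t_+s}$ are both nondecreasing,
$$\mathbb P[\Omega_j\mid A_j]\le\mathbb P_{j,t_+}[\Omega_j\mid A_j]\le\frac{\mathbb P_{j,t_+}[\Omega_j]}{\mathbb P_{j,t_+}[A_j]}.$$
By Chebyshev's inequality the denominator is at least $1-C/(\eta^2L)=1-o(1)$.

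For the lower bound choose the $b_l$ so that the partition attains $\Psi^Y_{t_-}$. The values of $f_j$ on $A_j$ dominate its values off $A_j$. Hence
$$Q^Y\ge\sum_jw_j\mathbb P[\Omega_j\mid A_j]\ge\sum_jw_j\mathbb P_{j,t_-}[\Omega_j\setminus A_j].$$
On $A_j$ we have $S_{R_j}\ge|R_j|\psi'(\lambda)$, and so $\mathcal E_{R_j,t_-}\le e^{-\eta^2L/C}\mathcal E_{R_j,\lambda}$. It follows that $\sum_jw_j\mathbb P_{j,t_-}[\Omega_j\cap A_j]\le o(1)\Psi_\lambda^Y$. This proves (11).

*Step 6: comparison.* Let $\tau\ge\lambda/2$. Split the regions of the cell into those that meet $R_j$ and those that do not. Assumption 2(c) gives
$$\Delta_\tau\le1+\sum_{x\ge1}e^{\ell_n}x^\nu e^{-\lambda^2x/64}+Je^{-L/C}\le Ce^{\ell_n}\lambda^{-2\nu-2}.$$
By Proposition 2.5 and Lemma A.3, for all $t\in[t_-,t_+]$,
$$|\log(\Psi_t^Y/\Psi_\lambda^X)|\le C(\lambda+\eta)\big(\ell_n+\log(1/\lambda)\big)\le C\rho_n+o(1).$$
Here we used $\lambda\le C\varepsilon_n$ and $\log(1/\lambda)=O(\log L)$. By (11), the same bound holds for $|\log(Q^Y/\Psi_\lambda^X)|$.

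Now apply Step 5 to $X$. By (2), its single-test probabilities and weights differ from those of $Y$ by factors $1+O(\lambda)$, and so do its tilts. Lemma A.3 therefore gives the same bound for $|\log(Q^X/\Psi_\lambda^X)|$. This proves (10).

Thus $D_n\le C\rho_n+2/G+o(1)$ for every fixed $G$, which is the assertion. ∎

### A.4 Proofs of Theorem 2.2 and Corollary 2.3

Write $r=r_n$ and $N_n=\#\mathcal R_n\sim n^d$. Consider a common critical value $c$ with $N_n\bar\Phi(c)\asymp1$. Then $c^2\sim2dL$ and $N_ne^{-c^2/2}=O(\sqrt L)$. Let $P$ be the rejection probability of one cube, with known parameters.

A cube meets at most $2^dr=O(L)$ cubes and is independent of all the others. The Chen–Stein bound (Arratia et al., 1989, Theorem 1) gives
$$\Big|\mathbb P\Big[\bigcup_jA_j\Big]-(1-e^{-N_nP})\Big|\le CN_nL\Big(P^2+\max_{j\ne k}\mathbb P[A_j\cap A_k]\Big).\tag{12}$$
Distinct cubes satisfy $|R_j\triangle R_k|\ge2r/h_n$, and $h_n=O(\sqrt L)$ because $d\ge2$. Whenever (3) applies, its right side is thus at most $e^{-\sqrt L/C}$, and (12) tends to zero. In particular, the Gaussian critical value $c_n$ satisfies $N_n\bar\Phi(c_n)\to-\log(1-\alpha)$.

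*Part (a).* We use unstandardized counts. A count $m>r\mu$ gives
$$T_R^2/2=\Gamma(m,\mu):=m\log\frac m{r\mu}-m+r\mu .$$
Put $\gamma_n=c_n^2/2+1/L$, and let $m$ be the least integer above $r\mu$ with $\Gamma(m,\mu)\ge\gamma_n$. Since $r=O(L)$,
$$\frac m{r\mu}\ge1+\frac1C,\qquad\frac L{C\log L}\le m\le CL,\qquad\Gamma(m,\mu)-\gamma_n\le\log\frac m{r\mu}=O(\log L).$$
Choose $\mu_n\in[\mu,m/r)$ with $\Gamma(m,\mu_n)=\gamma_n$. For fixed small $x>0$,
$$\Gamma(m,\mu)-\Gamma(m,(1+x)\mu)\ge xm/C\gg\log L .$$
Hence $\mu_n\to\mu$.

Estimating $\mu_n$ changes $\Gamma(m,\cdot)$ and $\Gamma(m-1,\cdot)$ by $O_{\mathbb P}(Ln^{-d/2})=o_{\mathbb P}(1/L)$. Also $\Gamma(m-1,\mu_n)\le\gamma_n-1/C$. So, with probability tending to one, the scan rejects exactly the cubes with count at least $m$.

Put $u_n=\log(m/(r\mu_n))$. Then
$$\gamma_n=m(u_n-1+e^{-u_n})=r\mu_n(u_ne^{u_n}-e^{u_n}+1).$$
Thus $u_n\to u$ if $a>0$, and $u_n\to\infty$ if $a=0$.

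The first inequality in (3) holds for any tilt. For the tilt $u_n$, the middle term of (3) is at most
$$\exp\big(-(m/h_n)(1-e^{-u_n/2})^2\big)\le\exp\big(-\sqrt L/(C\log L)\big).$$
So (12) again tends to zero. Stirling's formula gives
$$P\sim\frac{e^{-\gamma_n}}{\sqrt{2\pi m}\,(1-e^{-u_n})},\qquad\frac P{\bar\Phi(c_n)}\sim\frac{\sqrt{2(u_n-1+e^{-u_n})}}{1-e^{-u_n}}.$$
This yields both limits. Finally, $2(u-1+e^{-u})-(1-e^{-u})^2$ vanishes at $0$ and has derivative $2(1-e^{-u})^2$. Hence $\varrho>1$.

*Part (b).* For large $a$, Lemmas A.1 and A.2 apply.

If $Y_1$ is lattice, consecutive possible values of $T_R$ near $c_n$ are $\asymp L^{-1/2}$ apart. On the middle half of such a gap, $\alpha_n(c)$ is constant up to $o(1)$ by Lemma A.2. On the same interval, $N_n\bar\Phi(c)\asymp1$ changes by a factor bounded away from $1$. By (12) for the Gaussian field, $\liminf D_n>0$.

If $Y_1$ is non-lattice, Petrov (1965) gives
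$$P\sim\frac{e^{-c^2/2}}{\lambda\sqrt{2\pi r\psi''(\lambda)}},$$
locally uniformly in small tilts $\lambda>0$. So for $c=c_n+o(L^{-1/2})$,
$$\frac P{\bar\Phi(c_n)}\to\Big(\frac{2(\lambda\psi'(\lambda)-\psi(\lambda))}{\lambda^2\psi''(\lambda)}\Big)^{1/2},\qquad\text{where }a\big(\lambda\psi'(\lambda)-\psi(\lambda)\big)=d .$$
The denominator minus the numerator of this fraction is analytic, with derivative $\lambda^2\psi'''(\lambda)\not\equiv0$. Hence the limit differs from $1$ for all small $\lambda>0$, that is, for all large $a$. Now (12) and Lemma A.2 prove (b). ∎

*Proof of Corollary 2.3.* Sufficiency is Theorem 2.1 with constant $\ell_n$. If $r_n/L\not\to\infty$, choose $a$ large. Along a subsequence, $\mathcal R_n$ contains all cubes of side $\lceil(aL)^{1/d}\rceil$. Give all other regions infinite critical values and apply Theorem 2.2(b). ∎

### A.5 Proof of Theorem 2.4

Put $e_q^\pm=\mathbb E\max_{i\le q}(\pm Y_i)$ and $e_q^G=\mathbb E\max_{i\le q}X_i$. With $F^{-1}$ the quantile function of $Y_1$, we have $e_q^+=q\int_0^1F^{-1}(y)y^{q-1}dy$. These numbers determine the law of $Y_1$ (Hoeffding, 1953), so we can fix $q$ with $e_q^+\ne e_q^G$.

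*The construction.* Write $r=r_n$ and put $k=\lfloor x\sqrt{r/L}\rfloor$. Choose the constant $x>0$ so small that $k\log q\le\ell_n$.

A *cluster* consists of a segment of $r-k$ pixels, followed by $k$ disjoint groups of $q$ pixels. Its $q^k$ regions each consist of the segment and one pixel from every group. Let $\mathcal R_n$ be formed by $M=\lceil\sqrt n\rceil$ disjoint translates of the cluster. They fit into the grid because $r=O(L^3)$. Assumption 2 holds with $\nu=2$ and $\kappa=1/2$.

*One cluster.* Let $c^2\sim L$, and let $\lambda$ be the positive tilt for scale $r$. Then $\lambda\sim\sqrt{L/r}\to0$ and $k\lambda\to x$. The maximum $\Sigma$ of $S_R$ over the cluster is a sum of $r-k$ observations and $k$ group maxima, all independent. With $b=r\psi'(\lambda)$,
$$\mathbb Ee^{\lambda(\Sigma-b)}=\exp\big(-c^2/2+xe_q^++o(1)\big).$$
After tilting by $e^{\lambda\Sigma}$, the variable $\Sigma-b$ has mean $O(k)=o(\sqrt r)$ and variance $(1+o(1))r$. By the Berry–Esseen theorem, the tilted expectation of $e^{-\lambda(\Sigma-b)}\mathbf 1\{\Sigma>b\}$ is
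$$\frac{1+o(1)}{c\sqrt{2\pi}}+O(r^{-1/2}).$$
Since $r^{-1/2}=o(1/c)$, we obtain $\mathbb P[\Sigma>b]\sim e^{xe_q^+}\bar\Phi(c)$. The lower tail gives $e^{xe_q^-}\bar\Phi(c)$ in the same way.

If both tails reject, the ranges of the $k$ groups sum to at least $\sqrt{rL}$. This has probability at most $C^ke^{-\sqrt{rL}/C}=o(1/n)$.

*The level.* The clusters are independent. If $M\bar\Phi(c)\to y\in(0,\infty)$, the level therefore tends to
$$1-\exp\big(-y(e^{xe_q^+}+e^{xe_q^-})\big),$$
and the Gaussian level tends to $1-\exp(-2ye^{xe_q^G})$. By Lemma A.2, estimation does not change these limits. At Gaussian level $\alpha$, the limiting level is thus $1-(1-\alpha)^{\varrho(x)}$, where
$$\varrho(x)=\tfrac12\big(e^{x(e_q^+-e_q^G)}+e^{x(e_q^--e_q^G)}\big).$$
This function is strictly convex with $\varrho(0)=1$. It equals $1$ for at most one $x>0$, and we avoid that value.

For Poisson variables, $e_q^+\asymp\log q/\log\log q$, whereas $e_q^G\le\sqrt{2\log q}$. We may therefore take $e_q^+>e_q^G$, and then $\varrho(x)\to\infty$ as $x\to\infty$. If $r_n=o(\ell_n^2L)$, every fixed $x$ is admissible for large $n$. Letting $x$ grow slowly enough with $n$ makes the level tend to $1$. ∎
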